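\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\Vrho}{\widetilde V_t^{\mathrm{RHO}}}
\newcommand{\Vdel}{\widetilde V_t^{\mathrm{Delayed}}}
\newcommand{\Vpe}{\widetilde V_t^{\mathrm{RHOPE}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Adaptive Experiments with Proxy Outcomes:\\
Elementary Proofs of the Gaussian Limit\\ and the Return Comparison}
\author{Claude}
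\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive experiment can consult predicted outcomes for a batch of units
before deciding how to allocate that batch. Shi and Li showed that such
experiments converge to a Gaussian sequential experiment, and built their RHOPE
design on this limit. Because the allocation depends on the units being
allocated, their proof passes through a functional central limit theorem. We
give a short, elementary proof of the full result. We fix all outcomes in the
batch and average over the assignments first. Up to a vanishing error, what
remains is a bounded function of the history and of two i.i.d.\ sums, so the
ordinary central limit theorem and law of large numbers finish the argument. We
also prove their comparison of RHO, RHOPE-Delayed, and RHOPE in a few lines, by
simulating the proxy-free signal from the proxy-assisted ones.
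\end{abstract}

\section{Introduction}
\label{sec:introduction}

A batched adaptive experiment revises its treatment probabilities a fixed number
of times. When the batches are large, their aggregate outcomes are nearly
Gaussian, and a design can be optimized in the limiting model
\citep{che2023}. \citet{shi2026} extend this approach to experiments in which a
large language model supplies a proxy outcome for every unit and arm before
treatment is assigned. Their framework rests on a Gaussian limit theorem (their
Theorem~1), which is our main subject. Their case for using proxies rests on a
comparison of three designs in the limit (their Theorem~3), which we also treat.
Their Theorem~2 is an algebraic identity obtained by summing posterior updates,
and we do not revisit it.

Two difficulties shape the original proof of the limit theorem. The first is
dependence within a batch. The allocation is a function of the batch's own
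proxies, so the units need not be independent given the allocation.
\citet[Appendix~B.3]{shi2026} therefore treat all allocations at once. They
apply the Donsker theorem for a VC-type class and the Glivenko--Cantelli
theorem, and evaluate the limiting process at random endpoints through the
extended continuous mapping theorem.

The second is dependence across batches. To chain the one-batch limits, they
establish continuous convergence of transition kernels on a set of histories of
full measure, and then use the Skorohod representation theorem.

Both difficulties disappear if we condition on more. Given the history
\emph{and all outcomes of the current batch}, the allocation is a constant and
the assignments are independent. Taylor's formula then gives the conditional
characteristic function, with an error bound that involves neither the
allocation nor the history.

\medskip\noindent\textbf{Contributions.}
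\textit{First,} we prove the Gaussian limit (Theorem~\ref{thm:limit}) from one
Taylor estimate and the classical limit theorems in Euclidean space. The proof
needs no stochastic process, transition kernel, or almost-sure representation.
It covers the same policies as the original, including discontinuous ones and
ones that drop arms.
\textit{Second,} we prove the return comparison (Theorem~\ref{thm:comparison})
from one identity between signals, without comparing posterior variances or
separating boundary cases.
\textit{Third,} we read off from the first proof what the limit becomes when the
covariance restrictions of \citet{shi2026} fail
(Proposition~\ref{prop:general}).

\section{Related Work}
\label{sec:related}

\paragraph{Limits of batched experiments.}
\citet{che2023} prove the Gaussian limit without proxies, and obtain convergence
rates by Stein's method. Related limits appear in \citet{hirano2023},
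\citet{chen2023}, and \citet{niu2025}. In these batched designs, earlier batches
determine the allocation, so the first difficulty above does not arise. For
allocations that use the current proxies, the proof of \citet{shi2026} is the
only one we know. We keep the induction over batches used by
\citet{che2023} and \citet{shi2026}, and replace the inductive step.

\paragraph{Two-phase sampling.}
Conditioning on a finite population to separate randomization error from
population error is a classical idea \citep{hartley1975,rubin2005,chen2007}, and
it is the closest antecedent of our argument. Theorem~5.1(iii) of
\citet{rubin2005} gives joint convergence of the two errors when the conditional
law of the first has a nonrandom limit. In our problem that law remains random
and depends on the proxies, so we carry it through the limit as a function of
the history. Combining conditional characteristic functions with the tower
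property is also standard; see \citet{zhang2026} for a recent use. Our
Lemma~\ref{lem:taylor} is the estimate behind the textbook proof of the
Lindeberg--Feller theorem \citep[Section~3.4]{durrett2019}, and we prove it in
full.

\paragraph{Comparison of experiments.}
An experiment is at least as valuable as any experiment that can be simulated
from it \citep{blackwell1953}. We use this easy direction of Blackwell's
theorem and include its one-line proof. \citet[Appendix~B.7]{shi2026} already
write the outcome signal as a sum of two component signals, as one step in a
comparison of posterior variances. We construct it from the signals that are
actually observed, which makes that comparison unnecessary. The final exchange
of a maximum and an expectation is the same as theirs.

\section{Problem Setup}
\label{sec:setup}

We use the model of \citet{shi2026}. There are $K$ arms and $T$ batches. Batch
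$t\in\{0,\ldots,T-1\}$ has $b_tn$ units, where the fractions $b_t>0$ are fixed
and $n\to\infty$ through integers for which every $b_tn$ is an integer. Unit $j$
of batch $t$ has vectors of true and proxy outcomes
\[
Y_{t,j}=h/\sqrt n+\epsilon_{t,j},\qquad
\tilde Y_{t,j}=\tilde h/\sqrt n+\tilde\epsilon_{t,j}
\]
in $\R^K$. The noise is centered. For arm $a$, its two components have variances
$s_a^2,\tilde s_a^2>0$ and correlation $\varrho_a\in(-1,1)$. Write $\odot$ for
the coordinatewise product, $\|\cdot\|$ for the Euclidean norm, and $\Delta_K$
for the set of probability vectors on the arms. Put
$\lambda_a:=\varrho_as_a/\tilde s_a$ and
\[
\theta^{(1)}:=h-\lambda\odot\tilde h,\qquad
\theta^{(2)}:=\tilde h,\qquad
R_{t,j}:=\epsilon_{t,j}-\lambda\odot\tilde\epsilon_{t,j}.
\]
With $s_{a,\res}^2:=\Var(R_{t,j,a})$, we have
\begin{equation}
\label{eq:split}
h_a=\theta_a^{(1)}+\lambda_a\theta_a^{(2)},\qquad
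s_a^2=s_{a,\res}^2+\lambda_a^2\tilde s_a^2 .
\end{equation}
The unit receives arm $A_{t,j}$, and the batch is summarized by
\[
\hat J_{t,a}:=\frac1{b_t\sqrt n}\sum_{j=1}^{b_tn}\tilde Y_{t,j,a},\qquad
\hat G_{t,a}:=\frac1{b_t\sqrt n}\sum_{j=1}^{b_tn}\ind\{A_{t,j}=a\}
\bigl(Y_{t,j,a}-\lambda_a\tilde Y_{t,j,a}\bigr).
\]
Arms are drawn with probabilities $\pi_t(\hat H_t)\in\Delta_K$, where the history
$\hat H_t:=(\hat J_0,\hat G_0,\ldots,\hat J_{t-1},\hat G_{t-1},\hat J_t)$
includes the current proxy aggregate.

\section{The Gaussian Sequential Experiment}
\label{sec:limit}

In this section $(h,\tilde h)$ is fixed. We first describe the limit.

\begin{definition}[Gaussian sequential experiment; \citealp{shi2026}]
\label{def:gse}
For $t=0,\ldots,T-1$, draw
$J_t\sim\Normal(\theta^{(2)},\diag\{\tilde s_a^2/b_t\})$ independently of all
earlier signals. Set $H_t:=(J_0,G_0,\ldots,J_{t-1},G_{t-1},J_t)$, and draw
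\[
G_t\mid H_t\sim
\Normal\bigl(p\odot\theta^{(1)},\diag\{p_as_{a,\res}^2/b_t\}\bigr),
\qquad p=\pi_t(H_t).
\]
\end{definition}

\begin{theorem}[Gaussian limit; Theorem~1 of \citealp{shi2026}]
\label{thm:limit}
If Assumption~\ref{ass:regularity} holds, then for every fixed $T$ and
$(h,\tilde h)$,
\[
(\hat J_0,\hat G_0,\ldots,\hat J_{T-1},\hat G_{T-1})
\dto(J_0,G_0,\ldots,J_{T-1},G_{T-1}).
\]
\end{theorem}

Appendix~\ref{app:conditions} states the assumption, and
Appendices~\ref{app:lemma} and~\ref{app:limit} contain the whole proof.

\paragraph{Why condition on the outcomes?}
Consider an arm with assignment probability $p_a$. Given the history and the
outcomes, the mean of $\hat G_{t,a}$ is $p_a$ times the residual aggregate over
\emph{all} units. That aggregate is never observed, but it is an i.i.d.\ sum
that does not involve the policy, and it is uncorrelated with $\hat J_t$. In the
limit it contributes variance $p_a^2s_{a,\res}^2/b_t$, while the randomization
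contributes $p_a(1-p_a)s_{a,\res}^2/b_t$. These add up to the variance in
Definition~\ref{def:gse}, because
\begin{equation}
\label{eq:p}
p_a^2+p_a(1-p_a)=p_a .
\end{equation}
The proof carries out this calculation with characteristic functions.

\section{Benefits of Proxy Outcomes}
\label{sec:comparison}

We now work in the Gaussian experiment with random parameters. The state $x_t^-$
before batch $t$ specifies independent normal laws for the $2K$ coordinates of
$\theta=(\theta^{(1)},\theta^{(2)})$. We fix this state and take all
expectations under it. Observing $J_t$ updates it to the state $x_t^+$.

Suppose that one allocation $\rho\in\Delta_K$ is used in all remaining batches
$v=t,\ldots,T-1$. A design with proxies observes $D_\rho:=(J_v,G_v)_{v\ge t}$,
generated as in Definition~\ref{def:gse} with $p=\rho$. The proxy-free design
RHO \citep{che2023} observes $D_\rho^Y:=(G_v^Y)_{v\ge t}$, whose coordinates are
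independent given $\theta$, with
\begin{equation}
\label{eq:rho-signal}
G_{v,a}^Y\mid\theta\sim\Normal(\rho_ah_a,\ \rho_as_a^2/b_v).
\end{equation}
Each design finally selects an arm of largest posterior mean. RHOPE-Delayed
chooses $\rho$ before seeing $J_t$, and RHOPE chooses it afterwards. The
fixed-allocation returns are therefore
\begin{equation}
\label{eq:returns}
\begin{aligned}
\Vrho(\rho,x_t^-)&=\E\Bigl[\max_a\E[h_a\mid D_\rho^Y]\Bigr],\\
\Vdel(\rho,x_t^-)&=\E\Bigl[\max_a\E[h_a\mid D_\rho]\Bigr],\\
\Vpe(\rho,x_t^+)&=\E\Bigl[\max_a\E[h_a\mid D_\rho]\Bigm|J_t\Bigr].
\end{aligned}
\end{equation}

\begin{theorem}[Return comparison; Theorem~3 of \citealp{shi2026}]
\label{thm:comparison}
At every state $x_t^-$,
\[
\max_{\rho\in\Delta_K}\Vrho(\rho,x_t^-)
\le\max_{\rho\in\Delta_K}\Vdel(\rho,x_t^-)
\le\E\Bigl[\max_{\rho\in\Delta_K}\Vpe(\rho,x_t^+)\Bigr].
\]
\end{theorem}

The proof, in Appendix~\ref{app:comparison}, uses \eqref{eq:p} a second time.
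Multiplying the all-unit proxy signal by $\rho_a$ and adding randomization noise
imitates the proxy signal of the assigned units. From this and $G_{v,a}$ we can
rebuild the signal of RHO.

\section{Conclusion}
\label{sec:conclusion}

Averaging over the assignments before the outcomes reduces the Gaussian limit of
\citet{shi2026} to the i.i.d.\ central limit theorem. The same split between
population noise and randomization noise shows that the proxy-assisted
experiment can simulate the proxy-free one, which gives their return comparison.

\subsection*{AI use statement}

An AI system produced the arguments and the text of this paper. The proofs have
not been checked by a proof assistant.

\subsection*{Reproducibility statement}

Appendix~\ref{app:proofs} lists the hypotheses and the textbook facts we use,
and proves both theorems. Appendix~\ref{app:general} treats general covariances.
No lemma of \citet{shi2026} is invoked, and no claim depends on computation.

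\begin{thebibliography}{11}

\bibitem[Blackwell(1953)]{blackwell1953}
David Blackwell.
Equivalent comparisons of experiments.
\emph{Annals of Mathematical Statistics}, 24(2):265--272, 1953.

\bibitem[Che and Namkoong(2023)]{che2023}
Ethan Che and Hongseok Namkoong.
Adaptive experimentation at scale: A computational framework for flexible
batches. arXiv:2303.11582, 2023.

\bibitem[Chen and Andrews(2023)]{chen2023}
Jiafeng Chen and Isaiah Andrews.
Optimal conditional inference in adaptive experiments.
arXiv:2309.12162, 2023.

\bibitem[Chen and Rao(2007)]{chen2007}
Jiahua Chen and J.~N.~K. Rao.
Asymptotic normality under two-phase sampling designs.
\emph{Statistica Sinica}, 17:1047--1064, 2007.

\bibitem[Durrett(2019)]{durrett2019}
Rick Durrett.
\emph{Probability: Theory and Examples}.
Cambridge University Press, fifth edition, 2019.

\bibitem[Hartley and Sielken(1975)]{hartley1975}
H.~O. Hartley and R.~L. Sielken.
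A ``super-population viewpoint'' for finite population sampling.
\emph{Biometrics}, 31:411--422, 1975.

\bibitem[Hirano and Porter(2023)]{hirano2023}
Keisuke Hirano and Jack~R. Porter.
Asymptotic representations for sequential decisions, adaptive experiments, and
batched bandits. arXiv:2302.03117, 2023.

\bibitem[Niu and Ren(2025)]{niu2025}
Ziang Niu and Zhimei Ren.
Assumption-lean weak limits and tests for two-stage adaptive experiments.
arXiv:2505.10747, 2025.

\bibitem[Rubin-Bleuer and Schiopu~Kratina(2005)]{rubin2005}
Susana Rubin-Bleuer and Ioana Schiopu~Kratina.
On the two-phase framework for joint model and design-based inference.
\emph{Annals of Statistics}, 33(6):2789--2810, 2005.

\bibitem[Shi and Li(2026)]{shi2026}
Bowen Shi and Bo Li.
RHOPE: LLM-augmented adaptive experimental design with complex contextual
information. arXiv:2611.33767, 2026.

\bibitem[Zhang et~al.(2026)]{zhang2026}
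Siyu Zhang, Wei Ma, and Jiahui Xin.
Two-stage randomization with a learned balancing score: Efficiency and robust
inference. arXiv:2611.36996, 2026.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

We use the following facts about random vectors in Euclidean space
\citep[Chapters~2 and~3]{durrett2019}: the i.i.d.\ law of large numbers, the
i.i.d.\ central limit theorem, Slutsky's lemma, L\'evy's continuity theorem, and
the mapping theorem. The last says that if $W_n\dto W$, and $f$ is bounded,
Borel, and almost surely continuous at $W$, then $\E f(W_n)\to\E f(W)$.

\subsection{Regularity Conditions for Theorem~\ref{thm:limit}}
\label{app:conditions}

\begin{assumption}
\label{ass:regularity}
The pairs $(\epsilon_{t,j},\tilde\epsilon_{t,j})$ are i.i.d.\ from a fixed law,
and the noise of each batch is independent of the aggregates of earlier batches.
In addition, for every $t$:
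\begin{enumerate}
\item \emph{(Ignorability and sufficiency)} Given $\hat H_t$ and the noise of
batch $t$, the arms $A_{t,j}$ are i.i.d.\ with law $\pi_t(\hat H_t)$, where
$\pi_t$ is a fixed Borel map into $\Delta_K$.
\item \emph{(Moments)} The noise has finite second moments,
$\Cov(\tilde\epsilon_{t,j})=\diag\{\tilde s_a^2\}$, and
$\Cov(R_{t,j},\tilde\epsilon_{t,j})=0$.
\item \emph{(Continuity)} Almost surely, $\pi_t$ is continuous at $H_t$.
\end{enumerate}
\end{assumption}

This is Assumption~1 of \citet{shi2026}, with second moments in place of fourth
moments. As there, the residuals of different arms may be correlated, and
$\pi_t$ may have zero coordinates. We have made one convention explicit: a new
batch is independent of the earlier aggregates. The original proof uses this
when it composes transition kernels, and the theorem requires it.\footnote{Without
it, assignments could anticipate future noise. Take $K=T=2$, equal batches,
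uniform allocation, $h=\tilde h=0$, and independent random signs for all noise
coordinates. Let $A_{0,j}=1$ exactly when
$\epsilon_{0,j,1}=\tilde\epsilon_{1,j,1}$, and assign batch~1 by fresh coin
flips. Conditions 1--3 hold, but
$\ind\{A_{0,j}=1\}\epsilon_{0,j,1}=(\epsilon_{0,j,1}+\tilde\epsilon_{1,j,1})/2$,
so the limits of $\hat G_{0,1}$ and $\hat J_{1,1}$ are correlated.}

\subsection{Lemma for Theorem~\ref{thm:limit}}
\label{app:lemma}

For $p\in\Delta_K$, $z\in\R^K$, and a positive semidefinite $K\times K$ matrix
$Q$, define
\[
\varphi(p,z,Q):=\exp\Bigl(i\,p^\top z-\tfrac12\sum_ap_aQ_{aa}
+\tfrac12\,p^\top Qp\Bigr).
\]
This function is continuous. Convexity of $x\mapsto x^\top Qx$ gives
$p^\top Qp\le\sum_ap_aQ_{aa}$, so $|\varphi|\le1$.

\begin{lemma}[Averaging over assignments]
\label{lem:taylor}
Let $x_1,\ldots,x_m\in\R^K$ be fixed, and let $A_1,\ldots,A_m$ be i.i.d.\ with
law $p\in\Delta_K$. Then
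\[
\biggl|\E\exp\Bigl(i\sum_jx_{j,A_j}\Bigr)
-\varphi\Bigl(p,\sum_jx_j,\sum_jx_jx_j^\top\Bigr)\biggr|
\le\sum_j\|x_j\|^2\min\{1,\|x_j\|\}.
\]
\end{lemma}

\begin{proof}
Put $r_j:=\|x_j\|$ and $Z_j:=x_{j,A_j}-p^\top x_j$. Then $Z_j$ is centered,
$|Z_j|\le2r_j$, and its variance is
$\sigma_j^2=\sum_ap_ax_{j,a}^2-(p^\top x_j)^2\le r_j^2$. After we remove the
common factor $\exp(i\sum_jp^\top x_j)$, the left-hand side becomes
\[
\Bigl|\prod_j\E e^{iZ_j}-\prod_je^{-\sigma_j^2/2}\Bigr|
\le\sum_j\bigl|\E e^{iZ_j}-e^{-\sigma_j^2/2}\bigr|,
\]
where the inequality holds because every factor has modulus at most one. By
Taylor's formula, $\E e^{iZ_j}$ and $e^{-\sigma_j^2/2}$ both lie within
$\sigma_j^2/2$ of $1$, so the $j$th term is at most $r_j^2$. Their distances
from $1-\sigma_j^2/2$ are at most $\E|Z_j|^3/6\le r_j^3/3$ and
$\sigma_j^4/8\le r_j^4/8$, respectively. Hence the $j$th term is at most
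$r_j^3$ when $r_j\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
\label{app:limit}

\begin{proof}
Assume that the aggregates of batches $0,\ldots,t-1$ converge jointly as
claimed; for $t=0$ this is vacuous. We show that
$(\hat H_t,\hat G_t)\dto(H_t,G_t)$. Fix $w\in\R^{(2t+1)K}$ and $u\in\R^K$, and
set
\[
X_j:=\frac{u\odot(\theta^{(1)}/\sqrt n+R_{t,j})}{b_t\sqrt n},\qquad
S_n:=\sum_{j=1}^{b_tn}X_j,\qquad
Q_n:=\sum_{j=1}^{b_tn}X_jX_j^\top .
\]
Then $u^\top\hat G_t=\sum_jX_{j,A_{t,j}}$.

\emph{Step 1: average over the assignments.}
Condition on $\hat H_t$ and the noise of batch $t$, apply
Lemma~\ref{lem:taylor}, and take expectations. Since
$\|X_j\|\le\zeta_j/\sqrt n$ for the i.i.d.\ square-integrable variables
$\zeta_j:=\|u\|(\|\theta^{(1)}\|+\|R_{t,j}\|)/b_t$, we obtain
\[
\Bigl|\E e^{iw^\top\hat H_t+iu^\top\hat G_t}
-\E\bigl[e^{iw^\top\hat H_t}\varphi(\pi_t(\hat H_t),S_n,Q_n)\bigr]\Bigr|
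\le b_t\,\E\bigl[\zeta_1^2\min\{1,\zeta_1/\sqrt n\}\bigr].
\]
The right-hand side tends to zero by dominated convergence.

\emph{Step 2: pass to the limit.}
By the law of large numbers, $Q_n\to\Gamma:=\Cov(u\odot R_{t,1})/b_t$ in
probability. By the central limit theorem, $(\hat J_t,S_n)\dto(J_t,S)$, a
jointly Gaussian pair with $S\sim\Normal(u\odot\theta^{(1)},\Gamma)$. Its two
components are independent because $\Cov(R_{t,1},\tilde\epsilon_{t,1})=0$. The
triple $(\hat J_t,S_n,Q_n)$ depends only on the noise of batch $t$, so it is
independent of the earlier aggregates. The induction hypothesis and Slutsky's
lemma therefore give
\[
(\hat H_t,S_n,Q_n)\dto(H_t,S,\Gamma),\qquad S\text{ independent of }H_t .
\]
The function $(y,z,Q)\mapsto e^{iw^\top y}\varphi(\pi_t(y),z,Q)$ is bounded by
one and is almost surely continuous at $(H_t,S,\Gamma)$. By Step~1 and the
mapping theorem,
\begin{equation}
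\label{eq:cf-limit}
\E e^{iw^\top\hat H_t+iu^\top\hat G_t}\longrightarrow
\E\bigl[e^{iw^\top H_t}\varphi(\pi_t(H_t),S,\Gamma)\bigr].
\end{equation}

\emph{Step 3: average over $S$.}
Write $p=\pi_t(H_t)$. Independence gives
$\E[e^{ip^\top S}\mid H_t]
=\exp\bigl(ip^\top(u\odot\theta^{(1)})-\frac12p^\top\Gamma p\bigr)$, and the
quadratic term cancels the term $\frac12p^\top\Gamma p$ in $\varphi$. Since
$\Gamma_{aa}=u_a^2s_{a,\res}^2/b_t$,
\[
\E[\varphi(p,S,\Gamma)\mid H_t]
=\exp\Bigl(i\sum_au_ap_a\theta_a^{(1)}
-\frac1{2b_t}\sum_au_a^2p_as_{a,\res}^2\Bigr)
=\E[e^{iu^\top G_t}\mid H_t].
\]
The limit in \eqref{eq:cf-limit} is thus $\E e^{iw^\top H_t+iu^\top G_t}$, and
L\'evy's continuity theorem completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comparison}}
\label{app:comparison}

\begin{proof}
Fix $\rho\in\Delta_K$. Let $Z=(Z_{v,a})$ be i.i.d.\ standard normal variables
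independent of $(\theta,D_\rho)$, and put
\[
G_{v,a}^Y:=G_{v,a}+\lambda_a\Bigl(\rho_aJ_{v,a}
+\tilde s_a\sqrt{\rho_a(1-\rho_a)/b_v}\;Z_{v,a}\Bigr).
\]
Given $\theta$, these variables are independent and normal. By \eqref{eq:split}
and \eqref{eq:p}, they have the means and variances in \eqref{eq:rho-signal}.
We may therefore take $D_\rho^Y$ to be this function of $(D_\rho,Z)$.

Let $M:=\max_a\E[h_a\mid D_\rho]=\max_a\E[h_a\mid D_\rho,Z]$. The tower property
gives $\E[h_a\mid D_\rho^Y]\le\E[M\mid D_\rho^Y]$ for every $a$. Hence, by
\eqref{eq:returns},
\[
\Vrho(\rho,x_t^-)\le\E M=\Vdel(\rho,x_t^-)
=\E\bigl[\Vpe(\rho,x_t^+)\bigr]
\le\E\Bigl[\max_{\rho'\in\Delta_K}\Vpe(\rho',x_t^+)\Bigr].
\]
The last term does not depend on $\rho$, because the law of $J_t$ does not.
Maximizing over $\rho$ proves both inequalities.
\end{proof}

\paragraph{Agreement with the closed forms.}
\citet[Appendix~B.8]{shi2026} write the returns \eqref{eq:returns} as Gaussian
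integrals. To recover them, recall that if a $\Normal(\mu,\sigma^2)$ parameter
is observed in Gaussian noise with total precision $\kappa\ge0$, its posterior
mean has law $\Normal(\mu,\sigma^4\kappa/(1+\sigma^2\kappa))$. With
$B_t:=\sum_{v\ge t}b_v$, RHO has $\kappa=\rho_aB_t/s_a^2$ for $h_a$. The other
two designs have $\kappa=\rho_aB_t/s_{a,\res}^2$ for $\theta_a^{(1)}$. For
$\theta_a^{(2)}$, they have $\kappa=B_t/\tilde s_a^2$ starting from $x_t^-$, and
$\kappa=B_{t+1}/\tilde s_a^2$ starting from $x_t^+$. Independence across
coordinates now gives their three formulas. These are jointly continuous in
$\rho$ and the current posterior means, so the maxima in
Theorem~\ref{thm:comparison} are attained and measurable.

\section{The Limit without the Covariance Restrictions}
\label{app:general}

\citet[Appendix~E]{shi2026} report that their semi-synthetic data violate both
covariance restrictions in Assumption~\ref{ass:regularity}. Our proof uses these
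restrictions only to identify the law of $(J_t,S)$, so it also covers this case.
Let $\Sigma:=\Cov(\tilde\epsilon_{t,j})$ and
$C:=\Cov(R_{t,j},\tilde\epsilon_{t,j})$, and let $\Sigma^+$ be the
Moore--Penrose inverse of $\Sigma$.

\begin{proposition}[General covariances]
\label{prop:general}
Modify Definition~\ref{def:gse} by taking
$J_t\sim\Normal(\theta^{(2)},\Sigma/b_t)$ and, with $p=\pi_t(H_t)$ and
$P=\diag(p)$,
\[
G_t\mid H_t\sim\Normal\Bigl(
P\bigl[\theta^{(1)}+C\Sigma^+(J_t-\theta^{(2)})\bigr],\
\tfrac1{b_t}\bigl[\diag\{p_as_{a,\res}^2\}-PC\Sigma^+C^\top P\bigr]\Bigr).
\]
Then Theorem~\ref{thm:limit} holds without the restrictions on $\Sigma$ and $C$,
where the continuity condition now refers to the modified $H_t$.
\end{proposition}

\begin{proof}
Steps~1 and~2 of Appendix~\ref{app:limit} still give \eqref{eq:cf-limit}. The
Gaussian pair $(J_t,S)$ is still independent of the earlier signals, but now
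$\Cov(S,J_t)=\diag(u)C/b_t$. Given $H_t$, the variable $p^\top S$ is therefore
normal with mean $u^\top P[\theta^{(1)}+C\Sigma^+(J_t-\theta^{(2)})]$ and
variance $p^\top\Gamma p-u^\top PC\Sigma^+C^\top Pu/b_t$. The term
$p^\top\Gamma p$ cancels as in Step~3, and $\E[\varphi(p,S,\Gamma)\mid H_t]$ is
the characteristic function at $u$ of the stated law. The stated covariance
matrix is positive semidefinite because $|\varphi|\le1$ for every $u$.
\end{proof}

\end{document}
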